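# On Testing Quantum Junta Channels without Wire Labels or Reference Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-junta channel leaves all but $k$ of its $n$ qubits untouched. The known testers compare each output qubit with its input, so they must know which output belongs to which input and how the two bases are aligned. We ask what testing costs without this knowledge, that is, when the idle qubits may be permuted, individually rotated, or both. We prove two results.

1. In all three cases $O(k/(\varepsilon^2\log k))$ queries suffice, independently of $n$. This is optimal for large $k$ and small $\varepsilon\ge 2^{-k/16}$, and it equals the cost of ordinary junta testing.
2. Single-qubit preparations and measurements attain this bound for unknown permutations. For unknown rotations they need $\Omega(n^{1/8})$ queries, even when $k=0$.

The main tool is a stability theorem with no dependence on $n$. If a channel keeps a set of outputs nearly pure and unentangled on random product inputs, then those outputs are jointly close to a collection of rotated input qubits and fixed states. The error is linear, and we determine its optimal leading constant, $9/4$.

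## 1 Introduction

Bao and Yao [BY23] showed that a simple experiment tests whether a quantum channel is a $k$-junta. Their subroutine Influence-Sample sends in a random product state, measures every qubit in the basis in which it was prepared, and records the qubits that changed. Bao, Gao and Yao [BGY26] later extracted the optimal query complexity $\Theta(k/(\varepsilon^2\log k))$ from the same samples.

This experiment presupposes a calibrated device. Consider a bundle of $n$ optical fibres, at most $k$ of which suffer noise or crosstalk. A healthy fibre may still rotate the polarization, and it may leave the bundle at an unknown position. Influence-Sample then reports almost every fibre as faulty. Calibrating first has a cost that grows with $n$: a query returns only $n$ qubits, so identifying one of $n!$ permutations already takes $\Omega(\log n)$ queries. Can one test that at most $k$ qubits are faulty without calibrating the others?

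Let $\mathcal P$ be the group of permutations of the $n$ qubits, $\mathcal L$ the group of tensor products of single-qubit unitaries, and $\mathcal W$ the group generated by both. Write $\Phi_W(\rho)=W\rho W^*$. For $G\in\{\mathcal P,\mathcal L,\mathcal W\}$, call $\Phi$ a *$k$-junta up to $G$* if $\Phi=\Phi_W\circ\Psi$ for some $W\in G$ and some $k$-junta channel $\Psi$.

A *$(G,k,\varepsilon)$-tester* accepts these channels and rejects every channel at distance at least $\varepsilon$ from all of them, in each case with probability at least $2/3$. We use the distance $D$ of [BY23], recalled in Section 2.

Our first result is that the missing calibration costs only a constant factor.

**Theorem 1 (Testing Junta Channels up to $G$).** *Let $G\in\{\mathcal P,\mathcal L,\mathcal W\}$. For $1\le k\le n$ and $0<\varepsilon\le1$, there is a nonadaptive $(G,k,\varepsilon)$-tester with $O(k/(\varepsilon^2\log(ek)))$ queries, whose preparations and measurements act on at most two qubits each. For sufficiently large $k$, $n\ge2k$ and $2^{-k/16}\le\varepsilon\le1/176$, every $(G,k,\varepsilon)$-tester makes $\Omega(k/(\varepsilon^2\log k))$ queries.*

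The appeal of Influence-Sample is that it needs only single-qubit operations. Our second result determines for which groups this feature can be kept. The model is given in Definition 8.

**Theorem 2 (Single-Qubit Testers).** *For $G=\mathcal P$, the upper bound of Theorem 1 is attained by a single-qubit tester. For $G\in\{\mathcal L,\mathcal W\}$ and $0\le k\le n/4$, every single-qubit $(G,k,1/4)$-tester makes $\Omega(n^{1/8})$ queries, even if it is adaptive and the channel is promised to be unitary.*

The testers for $\mathcal L$ and $\mathcal W$ check that a product state comes out unentangled, rather than unchanged. Their soundness rests on Theorem 11, which applies to every channel and every set of outputs. Here is its special case for unitaries.

**Theorem 3 (Nearly Non-Entangling Unitaries).** *Let $U$ be an $n$-qubit unitary. Let $\delta$ be the probability that the product test of [HM13] rejects $U\psi$, where $\psi$ is a product of independent Haar-random qubit states. Then*
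$$\frac\delta2\le\min_{W\in\mathcal W}D(\Phi_U,\Phi_W)^2\le\frac94\,\delta+O(\delta^{5/4}).$$
*The implied constant is absolute, and $9/4$ cannot be decreased.*

**Contributions**

1. We extend the influence of [BY23] to a quantity that does not depend on labels or local bases, and we characterize the channels for which it is small.
2. We determine the query complexity of testing junta channels up to permutations, local unitaries, or both.
3. We show that single-qubit testers can do without wire labels but need reference frames. The same proof gives a polynomial lower bound for testing product states with single-qubit measurements.

**Organization.** Sections 1.1 and 1.2 discuss earlier work and the ideas of the proofs. Section 2 collects the results we use. Section 3 states the stability theorem. Section 4 gives the testers and their optimality, and Section 5 gives the single-qubit lower bound. Section 6 concludes. The longer proofs are in the appendices.

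### 1.1 Related Work

Quantum junta testers were given for Boolean functions in [AS07], for unitaries in [Wan11, CNY23], and for channels in [BY23, BGY26]. The unitary and channel testers all require the idle qubits to be fixed exactly. We use the rounding theorem of [BY23], together with the union size tester and the lower bound of [BGY26].

Harrow and Montanaro [HM13] proved that the product test for pure states is sound independently of the number of parties. Sharper analyses appear in [SW22, BJW26]. Applied to the Choi state, that test handles the case $G=\mathcal L$, $k=0$ for unitaries [HM13]. It does not handle an unknown permutation, because the relevant partition of the Choi state is then unknown. Applied to $U\psi$, it gives a nearby product state for each $\psi$, but no relation between these states.

Linear maps that preserve product vectors exactly have been studied since Marcus and Moyls [MM59]. See [Joh11] for the multipartite statement, which is the case $\delta=0$ of Theorem 3. The average entanglement created from product inputs was introduced in [ZZF00], and [AZ24] studies another measure that vanishes exactly on $\mathcal W$. We know of no published stability bound for this classification that is independent of $n$.

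For product testing of pure states of $n$ qudits of dimension $d$, Beckey et al. [BCS+25] give an algorithm with single-copy local measurements that uses $O(n\log n\sqrt d/\varepsilon^2)$ copies. Their lower bound $\Omega(\sqrt{d/n})$ holds for all single-copy measurements, but is trivial for qubits. Corollary 18 shows that local measurements need polynomially many copies for qubits too.

**Table 1.** Query complexity, in the parameter ranges of the theorems.

| Idle qubits may be | General testers | Single-qubit testers |
|---|---|---|
| only left unchanged | $\Theta(k/(\varepsilon^2\log k))$ [BGY26] | the same [BGY26] |
| permuted | $\Theta(k/(\varepsilon^2\log k))$, **this work** | the same, **this work** |
| rotated | $\Theta(k/(\varepsilon^2\log k))$, **this work** | $\Omega(n^{1/8})$, **this work** |
| permuted and rotated | $\Theta(k/(\varepsilon^2\log k))$, **this work** | $\Omega(n^{1/8})$, **this work** |

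### 1.2 Techniques

#### 1.2.1 The Stability Theorem

We first show that one output which is nearly pure on product inputs is close to a rotated input or to a fixed state. Adding these errors over all outputs would lose a factor of $n$.

To avoid the loss, we expand the Stinespring isometry around its best joint approximation by wires. If the joint error is $\eta$, the linear term fails the product test with probability at least about $4\eta/9$. Quantum hypercontractivity shows that the quadratic term has squared norm $O(\eta^{3/2})$. Hence the joint error is either comparable to the rejection probability or larger than an absolute constant. Adding one output changes it too little to cross this gap, so it stays small.

Two ideas here come from [HM13]: using optimality to remove weight-one terms, and reducing the general case to a perturbative one.

#### 1.2.2 Testing

A bit stored as a singlet or triplet survives an unknown rotation $U\otimes U$ [BRS03]. We send such bits through two copies of the channel and record the outputs that show an unexpected value.

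When only the permutation is unknown, we instead run Kalai's not-all-equal test [Kal02] on all outputs of Influence-Sample at once. The same gap argument proves joint soundness.

#### 1.2.3 The Single-Qubit Lower Bound

We hide $n/2$ two-qubit gates of angle $\pm n^{-1/2}$ behind random local frames. The likelihood ratio of a transcript factorizes over the pairs, even for an adaptive tester. The inequalities of Markov and Bernstein show that after $t$ queries each factor has variance $O(t^8/n^2)$.

## 2 Preliminary

We write $\sigma_0,\dots,\sigma_3$ for the Pauli matrices, $\sigma_x$ for their tensor products, and $|x|$ for the number of nonzero entries of $x$. The normalized trace is $\tau$. For a possibly rectangular matrix $A$, the operator norm is $\|A\|$, the Frobenius norm is $\|A\|_2$, and $\|A\|_\tau^2=\tau(A^*A)$.

The projectors onto the symmetric and antisymmetric subspaces of two qubits are $P_+$ and $P_-$. A *random product state* is a product of independent Haar-random qubit states. All implied constants are absolute.

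### 2.1 Channels and Influence

A channel is a *$T$-junta* if it is the tensor product of a channel on $T\subseteq[n]$ and the identity on $T^c$. It is a *$k$-junta* if this holds for some $|T|\le k$.

The Choi state $v(\Phi)$ is obtained by applying $\Phi$ to halves of $n$ Bell pairs. It lives on $n$ *output* qubits and $n$ *reference* qubits. For a unitary $U$ it is a pure state $|v(U)\rangle$. The distance is
$$D(\Phi,\Psi)=\tfrac1{\sqrt2}\|v(\Phi)-v(\Psi)\|_2 .$$
It is invariant under composition with unitary channels, and $D(\Phi_U,\Phi_W)^2=1-|\tau(W^*U)|^2$.

Write $\Phi(\rho)=\sum_{x,y}\widehat\Phi(x,y)\sigma_x\rho\sigma_y$. The influence of $S\subseteq[n]$ is $\mathrm{Inf}_S[\Phi]=\sum_{x_S\ne0}\widehat\Phi(x,x)$. Equivalently, $1-\mathrm{Inf}_S[\Phi]$ is the probability that all Bell pairs indexed by $S$ are found intact in $v(\Phi)$.

A *run on $x\in\{\pm1\}^n$* is one round of Influence-Sample with a prescribed string. Choose $b\in\{1,2,3\}$ uniformly and prepare input $i$ in the eigenstate of $\sigma_b$ with eigenvalue $x_i$. Apply $\Phi$ and measure $\sigma_b$ on every output, obtaining $y\in\{\pm1\}^n$.

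**Fact 4 ([BY23, Section 3.1 and Appendix F]).**

1. *Every channel $\Phi$ is within distance $2\sqrt{\mathrm{Inf}_{T^c}[\Phi]}$ of a $T$-junta channel.*
2. *In a run on a uniform $x$, we have $\Pr[y_S\ne x_S]\ge\frac23\mathrm{Inf}_S[\Phi]$, with equality if $|S|=1$.*

**Fact 5 ([BGY26, Theorems 3.2 and 6.3]).**

1. *Let $X$ be a random subset of $[n]$, let $k\ge1$, and let $0<\delta\le1$. With $O(k/(\delta\log(ek)))$ independent samples one can distinguish the following cases with probability $2/3$: some $T$ with $|T|\le k$ always contains $X$; or $\Pr[X\not\subseteq T]\ge\delta$ for every such $T$.*
2. *For sufficiently large $k$, $n\ge2k$ and $2^{-k/16}\le\varepsilon\le1/16$, testing $k$-junta channels at distance $\varepsilon$ requires $\Omega(k/(\varepsilon^2\log k))$ queries.*

### 2.2 Fourier-Analytic Tools

**Fact 6.** *For an operator $M$ on qubits and a random product state $\psi$,*
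$$\mathbb E|\langle\psi|M|\psi\rangle|^2=\sum_x3^{-|x|}|\tau(\sigma_xM)|^2 .$$
*If $0\le M\le I$, this quantity is at most $\tau(M)^{3/2}$.*

The identity holds because a random Bloch vector has mean zero and covariance $I/3$. For Hermitian $M$, the $(4/3,2)$ quantum hypercontractive inequality [MO10] bounds the sum by $\tau(|M|^{4/3})^{3/2}$. This gives the second statement.

**Fact 7 ([FKN02]).** *If $g:\{\pm1\}^n\to[-1,1]$ satisfies $\sum_i\hat g(i)^2\ge1-\delta$, then $\hat g(i)^2\ge1-O(\delta)$ for some $i$.*

The theorem is usually stated for $\pm1$-valued functions. To deduce this version, let $\ell$ be the linear part of $g$ and let $h=\operatorname{sign}\ell$. Since $\langle h,\ell\rangle\ge\langle g,\ell\rangle=\mathbb E\ell^2$, we have $\mathbb E(h-\ell)^2\le\delta$. So $h$, and therefore $\ell$, has Fourier weight $O(\delta)$ outside a single linear coefficient.

### 2.3 Single-Qubit Testers

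**Definition 8 (Single-Qubit Testers).** A *single-qubit tester* works in rounds and keeps only classical information between them. In each round it prepares a product state of $n$ qubits, queries the channel once, and measures the outputs one by one. Every choice may depend on all earlier outcomes.

Our lower bound allows more general measurements: any finite POVM whose elements are sums of tensor products of positive single-qubit operators. It does not cover algorithms that feed an unmeasured output back into the channel.

## 3 Influence without Labels or Frames

### 3.1 Wirings

**Definition 9 (Wirings).** A *wiring* $w$ of $S\subseteq[n]$ declares each output $j\in S$ to be one of the following.

- A *wire*, given by an input $\pi(j)$ and a single-qubit unitary $W_j$. Let $Q_j$ project output $j$ and reference $\pi(j)$ onto $|v(W_j)\rangle$.
- A *constant*, given by a unit vector $u_j\in\mathbb C^2$. Let $Q_j$ project output $j$ onto $u_j$.

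Distinct wires must have distinct inputs. The *pattern* of $w$ consists of the set of wires and the map $\pi$. We put
$$Q^w=\prod_{j\in S}Q_j,\qquad \mathrm{Inf}^w_S[\Phi]=1-\operatorname{Tr}Q^wv(\Phi).$$

We use three elementary properties.

- **Subadditivity.** The $Q_j$ commute, so $\mathrm{Inf}^w_S$ is monotone and subadditive in $S$.
- **Monogamy.** If two proposed wires have distinct outputs and the same input, their influences sum to at least $1/2$. Indeed, their projectors satisfy $QQ'Q=Q/4$, so $Q+Q'\le\frac32I$.
- **Straightening.** If $w$ has no constants, choose $W\in\mathcal W$ that carries input $\pi(j)$ to output $j$ through $W_j$ for all $j\in S$. Then $\mathrm{Inf}^w_S[\Phi]=\mathrm{Inf}_S[\Phi\circ\Phi_{W^*}]$.

### 3.2 Entangling Influence

**Definition 10 (Entangling Influence).** Let $\Pi_S$ apply $P_+$ to the two copies of each output $j\in S$. For a random product state $\psi$, put
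$$\mathrm{Ent}_S[\Phi]=\mathbb E\operatorname{Tr}\big[(I-\Pi_S)\,\Phi(|\psi\rangle\langle\psi|)^{\otimes2}\big].$$

This is the probability that the product test fails somewhere in $S$. It is monotone in $S$, and it refers to no correspondence between inputs and outputs.

**Theorem 11 (Entangling Influence and Wirings).** *For every channel $\Phi$ and every $S\subseteq[n]$,*
$$\frac12\,\mathrm{Ent}_S[\Phi]\le\min_w\mathrm{Inf}^w_S[\Phi]\le\frac94\,\mathrm{Ent}_S[\Phi]+O\big(\mathrm{Ent}_S[\Phi]^{5/4}\big).$$

The proof combines two lemmas.

**Lemma 12 (One Output).** *There is an absolute constant $C_1$ such that every output $j$ has a wiring $w$ with $\mathrm{Inf}^w_{\{j\}}[\Phi]\le C_1\mathrm{Ent}_{\{j\}}[\Phi]$.*

**Lemma 13 (Local Stability).** *Suppose that $w$ minimizes $\eta=\mathrm{Inf}^w_S[\Phi]$ among the wirings of $S$ with a given pattern. Then*
$$\sqrt{\mathrm{Ent}_S[\Phi]}\ge\tfrac23\,\eta^{1/2}-3\eta^{3/4}.$$

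Appendices A–C prove the lemmas, and Appendix D deduces Theorems 11 and 3.

## 4 Testing Junta Channels up to $G$

### 4.1 Upper Bound

We use two sampling subroutines.

> **Algorithm 1: Swap-Sample$(\Phi,s)$**, for $s\in\{+,-\}^n$
>
> 1. For each $i$, prepare a pair of qubits. If $s_i=-$, use the singlet. If $s_i=+$, use $P_+/3$, that is, two copies of a random Pauli eigenstate.
> 2. Apply $\Phi$ to the first members of the pairs, and again to the second members.
> 3. For each $j$, measure $\{P_+,P_-\}$ on the two outputs numbered $j$, obtaining $s'_j$.
> 4. Return $\{j:s'_j\ne s_j\}$.

> **Algorithm 2: NAE-Sample$(\Phi)$**
>
> 1. Independently for each $i$, draw $(x^1_i,x^2_i,x^3_i)$ uniformly from the six nonconstant triples in $\{\pm1\}^3$.
> 2. Perform independent runs on $x^1,x^2,x^3$, obtaining $y^1,y^2,y^3$.
> 3. Return $\{j:y^1_j=y^2_j=y^3_j\}$.

With $s$ uniformly random, define the random sets
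$$\begin{aligned}
X_{\mathcal W}&=\text{Swap-Sample}(\Phi,+^n)\cup\text{Swap-Sample}(\Phi,-^n),\\
X_{\mathcal L}&=\text{Swap-Sample}(\Phi,+^n)\cup\text{Swap-Sample}(\Phi,s),\\
X_{\mathcal P}&=\text{NAE-Sample}(\Phi).
\end{aligned}$$
Each costs at most four queries, and $X_{\mathcal P}$ uses only single-qubit operations.

**Lemma 14 (Soundness of the Samplers).** *There is an absolute constant $C\ge1$ such that, for each of the three groups $G$, every channel $\Phi$ and every $S\subseteq[n]$,*
$$\min_{W\in G}\mathrm{Inf}_S[\Phi\circ\Phi_{W^*}]\le C\Pr[X_G\cap S\ne\varnothing].$$

The proof is in Appendix E.

> **Algorithm 3: Junta-Tester$(\Phi,G,k,\varepsilon)$**
>
> 1. Run the test of Fact 5(1) on independent samples of $X_G$, with $\delta=\varepsilon^2/(4C)$.
> 2. Accept if it reports that some set of size at most $k$ always contains $X_G$.

*Proof of the upper bounds in Theorems 1 and 2.* Suppose that $\Phi$ is a $k$-junta up to $G$. Then all but $k$ outputs $j$ are exact wires.

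In Swap-Sample such a wire gives $s'_j=s_{\pi(j)}$, because $W_j\otimes W_j$ commutes with $P_\pm$. This equals $s_j$ if $s$ is constant or if $G=\mathcal L$. If $G=\mathcal P$, every run gives $y_j=x_{\pi(j)}$, so the three outcomes are not all equal. In each case $X_G$ lies in a fixed set of size at most $k$.

Now suppose that $\Phi$ is $\varepsilon$-far. Let $|T|\le k$ and $p=\Pr[X_G\not\subseteq T]$. By Lemma 14 and Fact 4(1), there are $W\in G$ and a $T$-junta $\Psi$ with $D(\Phi,\Psi\circ\Phi_W)\le2\sqrt{Cp}$. Conjugation by $W$ preserves $k$-juntas, so $\Psi\circ\Phi_W$ is a $k$-junta up to $G$. Hence $p\ge\varepsilon^2/(4C)$, and Fact 5(1) applies. ∎

### 4.2 Reduction from Ordinary Junta Testing

We add a control qubit, numbered $0$, which is measured and decides whether $\Phi$ is applied:
$$\Phi^{\rm c}(\rho)=|0\rangle\langle0|\otimes\rho_{00}+|1\rangle\langle1|\otimes\Phi(\rho_{11}),\qquad\rho_{bb}=\langle b|\rho|b\rangle .$$
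One query to $\Phi$ simulates one query to $\Phi^{\rm c}$. The identity branch forces any nearby wiring to be trivial.

**Lemma 15 (Reduction).** *If $\Phi$ is a $k$-junta, then $\Phi^{\rm c}$ is a $(k+1)$-junta. If $\Phi$ is $\varepsilon$-far from all $k$-juntas, then $\Phi^{\rm c}$ is $\varepsilon/11$-far from all $(k+1)$-juntas up to $\mathcal W$.*

The proof is in Appendix F. Each of our groups contains the identity and lies in $\mathcal W$. So a $(G,k,\varepsilon)$-tester on $n$ qubits tests ordinary $(k-1)$-juntas on $n-1$ qubits at distance $11\varepsilon$. Fact 5(2) now gives the lower bound in Theorem 1.

## 5 A Lower Bound for Single-Qubit Testers

Split the qubits into $m=\lfloor n/2\rfloor$ pairs, leaving one qubit idle if $n$ is odd. Let $\nu_\theta$ be the distribution of the unitary that acts on each pair as
$$(U\otimes U')\,e^{\mathrm is\theta\,\sigma_3\otimes\sigma_3}.$$
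Here $U,U'\in SU(2)$ are Haar-random and $s\in\{\pm1\}$ is uniform, all chosen independently for each pair. Every unitary drawn from $\nu_0$ is a $0$-junta up to $\mathcal L$. Fix $\theta=n^{-1/2}$.

**Lemma 16.** *If $n\ge10$ and $k\le n/4$, every unitary drawn from $\nu_\theta$ is $1/4$-far from all $k$-junta channels up to $\mathcal W$.*

**Lemma 17.** *There is an absolute constant $c>0$ such that, for every single-qubit tester with $t\le cn^{1/8}$ queries, the acceptance probabilities under $\nu_0$ and $\nu_\theta$ differ by less than $1/3$.*

Both lemmas are proved in Appendix G. Together they give the lower bound in Theorem 2.

They also apply to states. On input $|+\rangle^{\otimes n}$, the distribution $\nu_0$ produces product states. Under $\nu_\theta$ each pair has Schmidt coefficients $\cos\theta$ and $\sin\theta$. The squared overlap with any product state is therefore at most $\cos^{2m}\theta\le e^{-1/3}<3/4$.

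**Corollary 18.** *With adaptive single-qubit measurements on one copy at a time, $\Omega(n^{1/8})$ copies are needed to decide whether a pure $n$-qubit state is a product state or has trace distance at least $1/2$ from every pure product state.*

## 6 Conclusion

Junta channels can be tested at the optimal rate without knowing where the idle qubits go or how they are rotated. Unknown labels require no additional hardware. Unknown frames separate two-qubit testers from single-qubit testers: for constant $k$ and $\varepsilon$, the former need constantly many queries and the latter need polynomially many in $n$.

We do not expect the exponent $1/8$ to be optimal. It also remains open whether Theorem 11 holds for qudits with constants independent of their dimension.

## A Expansion of a Channel along a Wiring

Let $V$ be a Stinespring isometry of $\Phi$, and let $w$ be a wiring of $S$.

For a wire $j$, put $e_{j,a}=W_j\sigma_a$ for $a=0,\dots,3$, viewed as maps from input $\pi(j)$ to output $j$. For a constant $j$, put $e_{j,0}=u_j$ and $e_{j,1}=u_j^\perp$, viewed as maps from $\mathbb C$ to output $j$. In both cases these form an orthonormal basis for the inner product $\tau(A^*B)$.

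With $e_x=\bigotimes_{j\in S}e_{j,x_j}$, we can write
$$V=\sum_xe_x\otimes K_x,\qquad V_0=e_0\otimes K_0,\qquad\Delta=V-V_0 .$$
Each $K_x$ maps the remaining inputs to the remaining outputs and the environment. Taking the normalized partial trace of $V^*V=I$ over the inputs of the wires gives
$$\sum_xK_x^*K_x=I,\qquad\text{so}\qquad\|V_0\|=\|K_0\|\le1,\quad\|\Delta\|\le2. \tag{1}$$

The normalized vectorization of $V$ purifies $v(\Phi)$, and $Q^w$ maps it to that of $V_0$. Hence
$$\mathrm{Inf}^w_S[\Phi]=\|\Delta\|_\tau^2=\sum_{x\ne0}\|K_x\|_\tau^2=1-\|K_0\|_\tau^2. \tag{2}$$

## B Proof of Lemma 12

Let $\delta=\mathrm{Ent}_{\{j\}}[\Phi]$. We may assume that $\delta$ is below a small absolute constant, since otherwise a large $C_1$ makes the claim trivial.

For $a=1,2,3$, let $A_a=V^*\sigma_aV$, with $\sigma_a$ acting on output $j$. These are Hermitian contractions. On input $\psi$, output $j$ has Bloch vector $r_a=\langle\psi|A_a|\psi\rangle$, and the outcome $P_-$ has probability $(1-|r|^2)/4$. Thus $\mathbb E|r|^2=1-4\delta$.

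Rotating output $j$ does not affect the claim. So we may assume that $\tau(A_1)=\tau(A_2)=0$ and $\tau(A_3)=c\ge0$.

**Constant or linear.** Write $V=|0\rangle\otimes B_0+|1\rangle\otimes B_1$ according to output $j$. Then $A_1+\mathrm iA_2=2B_0^*B_1$ and $\|B_1\|_\tau^2=(1-c)/2$. Therefore
$$\|A_1\|_\tau^2+\|A_2\|_\tau^2=4\|B_0^*B_1\|_\tau^2\le2(1-c).$$

Let $h_1$ and $h_2$ be the sums of $\tau(\sigma_xA_a)^2$ over all $a$ and over $|x|=1$ and $|x|\ge2$, respectively. Adding $\|A_3\|_\tau^2\le1$ gives $c^2+h_1+h_2\le3-2c$. By Fact 6,
$$1-4\delta\le c^2+\frac{h_1}3+\frac{h_2}9\le1-\frac23c(1-c)-\frac29h_2 .$$
So $c(1-c)\le6\delta$ and $h_2\le18\delta$.

If $c\ge1/2$, the constant $u_j=|0\rangle$ has influence $(1-c)/2\le6\delta$, and we are done. Otherwise $c^2\le6\delta$, and the first inequality gives $h_1\ge3-36\delta$. Each $A_a$ then has weight at least $1-36\delta$ on level one.

**A single input.** Fix $a$. The level-one part of $A_a$ has the form $\sum_ic_iO_i$, where $O_i$ is a traceless $\pm1$-valued observable on input $i$. The diagonal of $A_a$ in the joint eigenbasis of the $O_i$ is a function $g:\{\pm1\}^n\to[-1,1]$ with $\hat g(i)=c_i$. By Fact 7, there is a traceless $\pm1$-valued observable $Z_a$ on one input $i_a$ with
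$$\tau(A_aZ_a)\ge1-O(\delta),\qquad\text{and hence}\qquad\|A_a-Z_a\|_\tau=O(\sqrt\delta).$$

For $a\ne b$, the operator $(A_a+A_b)/\sqrt2$ is a contraction, because $\|\sigma_a+\sigma_b\|=\sqrt2$. If $i_a\ne i_b$, then $(Z_a+Z_b)/\sqrt2$ has eigenvalues $\pm\sqrt2$ on half of the space. Its $\|\cdot\|_\tau$-distance from every contraction is then at least $1-1/\sqrt2$, which is impossible for small $\delta$. Hence $i_1=i_2=i_3=:i$.

**The wire.** Let $\rho$ be the marginal of $v(\Phi)$ on output $j$ and reference $i$. With $\sigma_b$ acting on input $i$,
$$\operatorname{Tr}\rho^2\ge\frac14\Big(1+\sum_{a,b=1}^3\tau(A_a\sigma_b)^2\Big)\ge1-O(\delta).$$
So $\rho$ has an eigenvector with eigenvalue $1-O(\delta)$. The reference marginal of $\rho$ is $I/2$, so the squared Schmidt coefficients of this eigenvector are $1/2\pm O(\delta)$. Thus $\rho$ has overlap $1-O(\delta)$ with a maximally entangled state $|v(W_j)\rangle$. The wire $(i,W_j)$ has influence $O(\delta)$. ∎

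## C Proof of Lemma 13

We use the notation of Appendix A. Let $\psi=\alpha\otimes\varphi$ be a random product state, where $\alpha$ is its part on the inputs of the wires.

**The quadratic term.** By (1) and (2), the operator $\Delta^*\Delta/4$ lies between $0$ and $I$ and has normalized trace $\eta/4$. Fact 6 gives
$$\mathbb E\|\Delta\psi\|^4\le16(\eta/4)^{3/2}=2\eta^{3/2}. \tag{3}$$

Since $e_0\alpha$ is a product state, $\Pi_S$ fixes $V_0\psi\otimes V_0\psi$. Expanding $V\psi\otimes V\psi$ and using the triangle inequality in $L^2$, we get
$$\sqrt{\mathrm{Ent}_S[\Phi]}\ge\sqrt\Lambda-\sqrt2\,\eta^{3/4},\qquad
\Lambda=\mathbb E\big\|(I-\Pi_S)(\Delta\psi\otimes V_0\psi+V_0\psi\otimes\Delta\psi)\big\|^2. \tag{4}$$

**The linear term.** For $R\subseteq S$, let $P_R$ apply $P_-$ on $R$ and $P_+$ on $S\setminus R$. Then $I-\Pi_S=\sum_{R\ne\varnothing}P_R$. Exchanging the two copies of $S$ acts as $(-1)^{|R|}$ on the range of $P_R$. Therefore
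$$P_R(\Delta\psi\otimes V_0\psi+V_0\psi\otimes\Delta\psi)=\sum_{x\ne0}P_R(e_x\alpha\otimes e_0\alpha)\otimes\big(K_x\varphi\otimes K_0\varphi+(-1)^{|R|}K_0\varphi\otimes K_x\varphi\big).$$

Let $\alpha_j$ be the input state of wire $j$, and let $\alpha_j=1$ for a constant. Using $P_\pm=(I\pm\mathrm{SWAP})/2$ and the moments of a random Bloch vector,
$$\mathbb E\big\langle e_{j,a}\alpha_j\otimes e_{j,0}\alpha_j,\;P_\pm(e_{j,b}\alpha_j\otimes e_{j,0}\alpha_j)\big\rangle=\mathbf 1[a=b]\,\frac{1\pm\kappa_{j,a}}2 .$$
Here $\kappa_{j,0}=1$. For $a\ne0$, $\kappa_{j,a}$ is $1/3$ for a wire and $0$ for a constant.

So terms with different $x$ are orthogonal on average over $\alpha$. Moreover, $\mathbb E\|P_R(e_x\alpha\otimes e_0\alpha)\|^2$ is a probability distribution on $R$. It includes each $j$ with $x_j\ne0$ independently, with probability $1/3$ or $1/2$, and includes no other $j$.

Let $\mu_x^+$ be the probability that $|R|$ is even and positive, and $\mu_x^-$ the probability that it is odd. Put
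$$m_x=\mathbb E\,\|K_x\varphi\|^2\|K_0\varphi\|^2,\qquad o_x=\mathbb E|\langle K_0\varphi,K_x\varphi\rangle|^2\le m_x .$$
Since $\alpha$ and $\varphi$ are independent,
$$\Lambda=\sum_{x\ne0}2\big[\mu_x^+(m_x+o_x)+\mu_x^-(m_x-o_x)\big].$$

Write $p_x=\|K_x\|_\tau^2$, $d_x=p_x-m_x\ge0$ and $z_x=\tau(K_0^*K_x)$. We bound each summand.

- Suppose $|x|\ge2$. Condition on all but two sites in the support of $x$. Each of the four choices at these two sites has probability at least $1/9$. At least one makes $|R|$ odd, and at least one makes it even and positive. So $\mu_x^\pm\ge1/9$, and the summand is at least $\frac49m_x=\frac49(p_x-d_x)$.
- Suppose $|x|=1$. Then $\mu_x^-\ge1/3$. Fact 6 gives $o_x\le|z_x|^2+\frac13\|K_0^*K_x\|_\tau^2\le|z_x|^2+\frac13p_x$. So the summand is at least $\frac49p_x-\frac23d_x-\frac23|z_x|^2$.

The operator $M=I-K_0^*K_0=\sum_{x\ne0}K_x^*K_x$ satisfies $0\le M\le I$ and $\tau(M)=\eta$. By Fact 6, $\sum_{x\ne0}d_x=\mathbb E\langle\varphi|M|\varphi\rangle^2\le\eta^{3/2}$. Hence
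$$\Lambda\ge\frac49\eta-\frac23\eta^{3/2}-\frac23\sum_{|x|=1}|z_x|^2. \tag{5}$$

**The weight-one terms.** Let $x$ have the single nonzero entry $x_j=a$. Replace $e_{j,0}$ by $\cos\theta\,e_{j,0}+\zeta\sin\theta\,e_{j,a}$. For a constant, this gives a wiring with the same pattern whenever $|\zeta|=1$. For a wire, it does so when $\zeta=\mathrm i$.

The replacement changes $K_0$ to $\cos\theta\,K_0+\bar\zeta\sin\theta\,K_x$. By (2) and the optimality of $w$, the derivative of its squared norm vanishes at $\theta=0$. That is, $\operatorname{Re}(\bar\zeta z_x)=0$. So $z_x=0$ for a constant, and $z_x$ is real for a wire.

For a wire, let $\sigma$ be $\sigma_a$ on input $\pi(j)$. Then $e_0\sigma=e_x$, which gives $\tau(\sigma V_0^*\Delta)=z_x$ and $\tau(\sigma V_0^*V_0)=0$. Since $V$ is an isometry,
$$0=\tau(\sigma V^*V)=2z_x+\tau(\sigma\Delta^*\Delta).$$
Distinct $x$ give distinct weight-one Pauli operators $\sigma$. By Fact 6 and (3),
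$$\sum_{|x|=1}|z_x|^2\le\frac34\,\mathbb E\langle\psi|\Delta^*\Delta|\psi\rangle^2\le\frac32\eta^{3/2}.$$

Now (5) gives $\Lambda\ge\frac49\eta-\frac53\eta^{3/2}$, so $\sqrt\Lambda\ge\frac23\eta^{1/2}-\sqrt{5/3}\,\eta^{3/4}$. The lemma follows from (4), because $\sqrt{5/3}+\sqrt2<3$. ∎

## D Proof of Theorem 11 and Theorem 3

*Proof of Theorem 11.* For the first inequality, fix a wiring and a product input $\psi=\alpha\otimes\varphi$. Let $\Gamma$ project the outputs in $S$ onto $e_0\alpha$. Then $\Pi_S\ge\Gamma\otimes\Gamma$ and $\|(I-\Gamma)V\psi\|\le\|\Delta\psi\|$. A union bound and (2) give
$$\mathrm{Ent}_S[\Phi]\le2\,\mathbb E\|\Delta\psi\|^2=2\,\mathrm{Inf}_S^w[\Phi].$$

For the second inequality, let $\delta=\mathrm{Ent}_S[\Phi]$. We may assume $(9+C_1)\delta\le9^{-4}$, since otherwise the error term can be taken to exceed $1$.

Lemma 12 gives each $j\in S$ a wiring of influence at most $C_1\delta<1/4$. By monogamy, the wires among them have distinct inputs. They therefore define a pattern on $S$.

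Order $S$ arbitrarily. Let $\eta_r$ be the least influence of a wiring of the first $r$ outputs with this pattern. The minimum exists by compactness. We prove by induction that $\eta_r\le9\delta$, starting from $\eta_0=0$.

If $\eta_{r-1}\le9\delta$, subadditivity gives $\eta_r\le(9+C_1)\delta\le9^{-4}$. Then $3\eta_r^{3/4}\le\frac13\eta_r^{1/2}$. Lemma 13 and the monotonicity of $\mathrm{Ent}$ give $\sqrt\delta\ge\frac13\eta_r^{1/2}$, which completes the induction.

Finally, Lemma 13 gives $\frac23\eta_{|S|}^{1/2}\le\sqrt\delta+3(9\delta)^{3/4}$. Squaring proves the theorem. ∎

*Proof of Theorem 3.* Here $\delta=\mathrm{Ent}_{[n]}[\Phi_U]$. A wiring of $[n]$ without constants is an element $W\in\mathcal W$, and its influence is $1-|\tau(W^*U)|^2=D(\Phi_U,\Phi_W)^2$. So the lower bound follows from Theorem 11.

A wiring with a constant has influence at least $1/2$, since every output of $v(\Phi_U)$ is maximally mixed. For small $\delta$ the minimizer in Theorem 11 therefore has no constants, which gives the upper bound. For other $\delta$ the upper bound is trivial.

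For sharpness, take $U=e^{\mathrm i\theta\sigma_3\otimes\sigma_3}$ on two qubits. On input $a\otimes b$, the rejection probability is the determinant of a one-qubit marginal of the output, namely $4\sin^2(2\theta)\,|a_0a_1b_0b_1|^2$. Since $\mathbb E|a_0a_1|^2=1/6$,
$$\delta=\tfrac19\sin^2 2\theta=\big(\tfrac49+o(1)\big)\theta^2\qquad(\theta\to0).$$
The Choi vector is
$$\cos\theta\,|v(I)\rangle|v(I)\rangle+\mathrm i\sin\theta\,|v(\sigma_3)\rangle|v(\sigma_3)\rangle, \tag{6}$$
which is a Schmidt decomposition. Hence $D^2\ge\sin^2\theta$ for $W\in\mathcal L$ and small $\theta$. If $W$ exchanges the qubits, then $|\tau(W)|\le1/2$, so $D^2\ge3/4-O(\theta)$. Thus $9/4$ cannot be decreased. ∎

## E Soundness of the Samplers, Proof of Lemma 14

Let $\delta=\Pr[X_G\cap S\ne\varnothing]$. We may assume that $\delta$ is below a small absolute constant.

### E.1 The Groups $\mathcal W$ and $\mathcal L$

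Two copies of a Haar-random qubit state average to $P_+/3$. So Swap-Sample$(\Phi,+^n)$ meets $S$ with probability $\mathrm{Ent}_S[\Phi]$, and this is at most $\delta$. Theorem 11 gives a wiring $w$ of $S$ with influence $\eta=O(\delta)$. We may assume $\delta+4\eta<1/2$.

Fix $j\in S$ and write $V=V_0+\Delta$ for the restriction of $w$ to $\{j\}$, so that $\|\Delta\|_\tau^2\le\eta$. For any $s$, let $\xi$ purify the input of Swap-Sample$(\Phi,s)$. Each query receives a maximally mixed marginal, so
$$\|(V\otimes V-V_0\otimes V_0)\xi\|\le\|(\Delta\otimes V)\xi\|+\|(V_0\otimes\Delta)\xi\|\le2\sqrt\eta .$$

On $(V_0\otimes V_0)\xi$, the outcome at $j$ is determined: it is $s_{\pi(j)}$ for a wire and $+$ for a constant. The actual outcome differs from this prediction with probability at most $4\eta$.

For $G=\mathcal W$, a constant $j$ would be reported by Swap-Sample$(\Phi,-^n)$ with probability at least $1-4\eta>\delta$. So $w$ has only wires.

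For $G=\mathcal L$, a constant or a wire with $\pi(j)\ne j$ would be reported for uniform $s$ with probability at least $1/2-4\eta>\delta$. So $w$ has only wires, and $\pi(j)=j$ on $S$.

In both cases, straightening gives $W\in G$ with $\mathrm{Inf}_S[\Phi\circ\Phi_{W^*}]=\eta=O(\delta)$. ∎

### E.2 The Group $\mathcal P$

**One output.** For $j\in S$, let $g_j(x)=\mathbb E[y_j\mid x]$ in a run on $x$, and let $h=\sum_i\hat g_j(i)^2$. Any two of $x^1,x^2,x^3$ are $(-1/3)$-correlated. Three signs $a,b,c$ are all equal exactly when $(1+ab+bc+ca)/4$ is $1$, and otherwise this expression is $0$. As in [Kal02], we obtain
$$\delta\ge\frac14+\frac34\sum_{A\subseteq[n]}\Big(-\frac13\Big)^{|A|}\hat g_j(A)^2\ge\frac14-\frac h4-\frac{1-h}{36}=\frac29(1-h).$$
By Fact 7, some input $\pi(j)$ has $\hat g_j(\pi(j))^2\ge1-O(\delta)$.

Let $\eta_j$ be the influence of the wire $(\pi(j),I)$ at output $j$. Straightening and Fact 4(2) give
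$$\frac{1-\hat g_j(\pi(j))}2=\Pr[y_j\ne x_{\pi(j)}]=\frac23\eta_j\le\frac23 .$$
Thus $\hat g_j(\pi(j))\ge-1/3$, and the coefficient must be close to $+1$. It follows that $\Pr[y_j\ne x_{\pi(j)}]\le C_2\delta$ for an absolute constant $C_2$, and that $\eta_j<1/4$. By monogamy, $\pi$ is injective on $S$.

**Many outputs.** Fix $S'\subseteq S$. Say that a run *errs* if $y_j\ne x_{\pi(j)}$ for some $j\in S'$. Let $f(x)$ be the probability that a run on $x$ errs, and let $\beta=\mathbb Ef$.

By Fact 6 for diagonal matrices, two given runs of NAE-Sample both err with probability
$$\sum_A(-1/3)^{|A|}\hat f(A)^2\le\beta^{3/2}.$$

Condition on the input and output of one run, and suppose that it errs. Let $j$ be its first wrong output. With probability $1/3$, the other two input strings agree at $\pi(j)$, and then both equal $-x_{\pi(j)}=y_j$ there. If in addition neither of those runs errs, then $j$ is reported.

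The resulting events for the three runs are disjoint. Therefore
$$\delta\ge3\Big(\frac\beta3-2\beta^{3/2}\Big)=\beta-6\beta^{3/2}.$$
In particular, $\beta\le1/144$ implies $\beta\le2\delta$.

Adding one output to $S'$ increases $\beta$ by at most $C_2\delta$. We may assume $(2+C_2)\delta\le1/144$. Induction from $S'=\varnothing$ then gives $\beta\le2\delta$ for $S'=S$.

Choose $W\in\mathcal P$ that carries input $\pi(j)$ to output $j$ for all $j\in S$. By Fact 4(2), $\mathrm{Inf}_S[\Phi\circ\Phi_{W^*}]\le\frac32\beta\le3\delta$. ∎

## F Reduction from Ordinary Junta Testing, Proof of Lemma 15

We begin with an observation that is also used in Appendix G. If $\Psi$ is a $k$-junta up to $\mathcal W$, then all but $k$ of its outputs have a wiring $w$ without constants such that $Q^wv(\Psi)=v(\Psi)$. So for any channel $\Theta$ and any unit eigenvector $\xi$ of $v(\Theta)$ with eigenvalue $\lambda$,
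$$\lambda\|(I-Q^w)\xi\|=\|(I-Q^w)(v(\Theta)-v(\Psi))\xi\|\le\sqrt2\,D(\Theta,\Psi). \tag{7}$$

The first claim of the lemma is immediate. For the second, suppose that $\Psi$ is a $(k+1)$-junta up to $\mathcal W$ with $d=D(\Phi^{\rm c},\Psi)<\varepsilon/11$. Let $w$ be the corresponding wiring of a set $S$ of $n-k$ outputs.

Let $\xi=|00\rangle\otimes|v(I)\rangle^{\otimes n}$, where $|00\rangle$ is on the control and its reference. This is an eigenvector of $v(\Phi^{\rm c})$ with eigenvalue $1/2$. By (7),
$$\langle\xi|Q^w|\xi\rangle\ge1-8d^2>1/2 .$$

In $\xi$, output $j$ and reference $i$ have a product marginal unless $i=j\ne0$. A product state has overlap at most $1/2$ with a maximally entangled state. Hence $0\notin S$, and $\pi(j)=j$ for all $j\in S$.

It follows that $v(\Psi)=\rho\otimes|\omega\rangle\langle\omega|$. Here $\rho$ is the Choi state of a channel on the other $k+1$ qubits, and $\omega=\bigotimes_{j\in S}|v(W_j)\rangle$ has squared overlap at least $1-8d^2$ with $|v(I)\rangle^{\otimes S}$. Replacing $\omega$ by the latter vector gives a junta $\Psi'$ on these $k+1$ qubits, which include the control, with
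$$D(\Phi^{\rm c},\Psi')\le(1+2\sqrt2)d .$$

Now set the control input to $|1\rangle$ and discard the control output. This turns $\Phi^{\rm c}$ into $\Phi$, and $\Psi'$ into a $k$-junta. On Choi states it is the map $M\mapsto2\sum_b\langle b1|M|b1\rangle$, which increases Frobenius norms by a factor of at most $2\sqrt2$. So $\Phi$ is within $(8+2\sqrt2)d<\varepsilon$ of a $k$-junta, a contradiction. ∎

## G The Single-Qubit Lower Bound

### G.1 Proof of Lemma 16

Both $D$ and the class of $k$-juntas up to $\mathcal W$ are invariant under local unitaries. So we may take every $U$ and $U'$ to be $I$. The Choi vector $\xi$ is then a product of vectors of the form (6), with angles $\pm\theta$, and of a Bell pair if $n$ is odd.

Let $\Psi$ be a $k$-junta up to $\mathcal W$, with its wiring $w$ of a set $S$ of $n-k$ outputs. For $i\ne j$, the marginal of $\xi$ on output $j$ and reference $i$ is $I/4$; within a pair, the two cross terms of (6) cancel. So if some wire has $\pi(j)\ne j$, then $\langle\xi|Q^w|\xi\rangle\le1/4$.

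Otherwise, at least $m-k\ge n/5$ pairs lie inside $S$. By (6), each passes its two projectors with probability at most $\cos^2\theta\le e^{-1/n}$, independently of the other pairs.

In both cases $\langle\xi|Q^w|\xi\rangle\le e^{-1/5}$. By (7) with $\lambda=1$, the distance is at least $\sqrt{(1-e^{-1/5})/2}>1/4$. ∎

### G.2 Proof of Lemma 17

The next lemma says that no outcome is very unlikely after $t$ observations of a Haar-random frame.

**Lemma 19.** *Let $\ell_r(U)=|\langle\varphi_r|U|\psi_r\rangle|^2$ for unit vectors in $\mathbb C^2$ and $r=0,\dots,d$, where $d\le t$ and $t\ge1$. For Haar-random $U\in SU(2)$,*
$$\mathbb E[\ell_1\cdots\ell_d]\le8t^2\,\mathbb E[\ell_0\ell_1\cdots\ell_d].$$

*Proof.* By invariance, assume $\varphi_0=\psi_0=|0\rangle$. Let $(a,b)$ be the first column of $U$. Then $u=|a|^2=\ell_0$ is uniform on $[0,1]$, and the phases of $a$ and $b$ are uniform and independent of each other and of $u$.

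The product $\ell_1\cdots\ell_d$ is homogeneous of degree $2d$ in $a,\bar a,b,\bar b$. Averaging over the phases leaves a polynomial $p(u)\ge0$ of degree at most $t$.

Markov's inequality [BE95] gives $|p'|\le2t^2\max p$ on $[0,1]$. Hence $\int_0^1p\ge\max p/(4t^2)$. The probability density $p/\int p$ is thus at most $4t^2$, so its mean is at least $1/(8t^2)$. ∎

*Proof of Lemma 17.* By averaging, we may take the tester to be deterministic with pure inputs. By refining its measurements, we may take every POVM element to be a positive multiple of a rank-one product projector. Let $\mathbb P_\theta$ be the law of the transcript under $\nu_\theta$.

**Factorization.** A transcript determines an input vector and an outcome vector for every qubit in every round. For one pair, call these $\psi_r,\varphi_r$ and $\psi'_r,\varphi'_r$. Put
$$a_r=\langle\varphi_r|U|\psi_r\rangle,\qquad b_r=\langle\varphi_r|U\sigma_3|\psi_r\rangle,$$
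and define $a'_r,b'_r$ in the same way.

The pairs are independent under $\nu_\theta$. So the probability of the transcript is a weight independent of $\theta$, multiplied by the product over all pairs $p$ of
$$f_p(\theta)=\mathbb E_{U,U',s}\prod_{r=1}^t\big|\cos\theta\,a_ra'_r+\mathrm is\sin\theta\,b_rb'_r\big|^2 .$$
Lemma 19 implies $f_p(0)>0$. Put $L_p=f_p(\theta)/f_p(0)$, so that $\mathbb P_\theta=\mathbb P_0\prod_pL_p$.

The measure $L_p\mathbb P_0$ is the law of the transcript when only pair $p$ has a nonzero angle. In particular, $\mathbb E_0L_p=1$, where $\mathbb E_0$ is expectation under $\mathbb P_0$.

**A pointwise bound.** For $A\subseteq[t]$, let
$$F_A=\prod_{r\in A}b_rb'_r\prod_{r\notin A}a_ra'_r .$$
In this step, norms are in $L^2$ of the Haar measure on $(U,U')$. Using $|b_r|,|b'_r|\le1$ and applying Lemma 19 to each qubit $|A|$ times, we get
$$\|F_A\|\le(8t^2)^{|A|}\|F_\varnothing\|.$$

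The product of amplitudes in $f_p$ equals $\cos^t\theta\,(F_\varnothing+F_{\rm ev}+sF_{\rm od})$. Here $F_{\rm ev}$ and $F_{\rm od}$ sum $(\mathrm i\tan\theta)^{|A|}F_A$ over the nonempty sets of even and of odd size.

Let $\lambda=8t^3\tan\theta$, which is small if $c$ is small. Then
$$\|F_{\rm ev}\|\le(\cosh\lambda-1)\|F_\varnothing\|,\qquad\|F_{\rm od}\|\le\sinh\lambda\,\|F_\varnothing\|.$$
Averaging over $s$ removes the terms linear in $F_{\rm od}$. So for every transcript,
$$L_p=\cos^{2t}\theta\;\frac{\|F_\varnothing+F_{\rm ev}\|^2+\|F_{\rm od}\|^2}{\|F_\varnothing\|^2}=1+O(t^6\theta^2). \tag{8}$$

**An average bound.** Fix a set of transcripts. Let $q(\vartheta)$ be its probability when pair $p$ has the signed angle $\vartheta$ and all other pairs have angle zero. This is a trigonometric polynomial of degree at most $2t$ with values in $[0,1]$.

Bernstein's inequality [BE95] gives $|q''|\le4t^2$, and hence
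$$\Big|\frac{q(\theta)+q(-\theta)}2-q(0)\Big|\le2t^2\theta^2 .$$
This bounds the total variation distance between $L_p\mathbb P_0$ and $\mathbb P_0$. Therefore
$$\mathbb E_0|L_p-1|\le4t^2\theta^2. \tag{9}$$

**Combining the bounds.** For small $c$, (8) gives $|L_p-1|\le1/2$. In this range $L_p-1-\ln L_p\le(L_p-1)^2$. Using $\mathbb E_0L_p=1$, (8) and (9),
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)=\sum_p\mathbb E_0[L_p-1-\ln L_p]\le\sum_p\mathbb E_0(L_p-1)^2=O(nt^8\theta^4)=O(t^8/n).$$
This is $O(c^8)$. For small enough $c$, Pinsker's inequality makes the total variation distance between $\mathbb P_0$ and $\mathbb P_\theta$ less than $1/3$. ∎
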